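# Attracting saddles in variance reduction and the escape threshold of SILVER

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a small step size almost never converges to a strict saddle. We show that variance-reduced methods do not inherit this property. For every step size, however small, the single-loop method SILVER can be attracted by a strict local maximum, and the attraction survives small changes of the problem. PAGE also has attracting saddles at every step size. SARAH and SVRG with epoch length $K$ have them, in the worst case, exactly when $\eta\zeta K\gtrsim1$, where $\eta$ is the step size and $\zeta$ is the Hessian heterogeneity.

We then determine what SILVER needs in order to escape. With $n$ components, fixed dimension and perturbation radius $r\to0$, escape in time polylogarithmic in $1/r$ has the threshold $b\asymp\eta\zeta\sqrt n\log\log(1/r)$ for the minibatch size. The minibatch of size $\zeta^2/\delta^2$ previously required to detect curvature $-\delta$ is unnecessary. Finally, no prescribed sequence of radii guarantees both escape and exact linear convergence at a fixed step size, whereas a simple feedback rule does.

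## 1. INTRODUCTION

### 1.1. Variance Reduction near Saddle Points

Let
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
have smooth, possibly nonconvex components. A point $x$ is an $(\varepsilon,\delta)$-second-order stationary point (SOSP) if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\delta$. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue.

SILVER (Oko et al., 2024) estimates $\nabla f$ from a table with one entry per component. Sampled entries are recomputed, and the others are moved by the average gradient change in the minibatch. For first-order stationarity, every minibatch size $b$ works once $\eta\lesssim\min\{1/L,\ b/(\zeta\sqrt n)\}$. The error of the estimator vanishes as the iterates converge, which suggests that the method should treat saddles as gradient descent does.

### 1.2. The Minibatch and the Perturbation

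The second-order theorem of Oko et al. asks for more. It adds noise of radius $r$ and requires $b\gtrsim\sqrt n+\zeta^2/\delta^2$. The authors attribute this requirement to sampling error concealing the direction of negative curvature. The noise also has a cost: under the Polyak–Łojasiewicz (PL) condition, linear convergence stops at an accuracy determined by $r$. This leads to our question:

*Can the sampling error of a variance-reduced method really hide negative curvature, and what minibatch and perturbation prevent it?*

### 1.3. Our Contributions

**Attracting saddles.**

- For every step size and every $2\le b\le n/2$, unperturbed SILVER has an attracting strict local maximum on an open set of problems (Theorem 1).
- Full gradients do not remove the phenomenon. For SARAH and SVRG we find the sharp order of the step size at which attracting saddles appear, and PAGE has them at every step size (Theorem 4).

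**Escape.**

- Perturbed SILVER finds SOSPs with any minibatch size, under only the averaged heterogeneity bound (Theorem 2 and Table 1).
- In fixed dimension, the step size must be smaller than the first-order one by a factor of order $\log\log(1/r)$, and this suffices (Corollary 1).
- Choosing the radius from the recent motion gives almost sure avoidance together with linear convergence to zero error (Theorem 3).

*Table 1. Guarantees for perturbed methods without a negative-curvature subroutine. Here $L=\rho=\Delta=1$, $S=\varepsilon^{-2}+\delta^{-4}$, and logarithms are omitted.*

| Algorithm | Minibatch | Gradient complexity | Single-loop |
|---|---|---|---|
| Stabilized SVRG (Ge et al., 2019) | $n^{2/3}$ | $n+n^{2/3}S+n\delta^{-3}$ | no |
| SSRGD (Li, 2019) | $\sqrt n$ | $n+\sqrt nS+n\delta^{-3}$ | no |
| SILVER (Oko et al., 2024) | $\sqrt n+\zeta^2/\delta^2$ | $n+(\sqrt n+\zeta^2/\delta^2)S$ | yes |
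| SILVER (Theorem 2) | $1$ | $n+(1+\zeta\sqrt n)S$ | yes |

Appendix A discusses related work and the origins of our techniques.

## 2. PRELIMINARIES

All components are $C^2$, and $n\ge2$. We write $c,C$ for positive absolute constants and put $m=n/b$.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, $f^*=\inf f>-\infty$, and $\Delta=f(x^0)-f^*$.

**Assumption 2.** Each $\nabla^2f_i$ is $\rho$-Lipschitz.

**Assumption 3.** With $h_i=f_i-f$, for every $x$:

(a) $\frac1n\sum_i\|\nabla^2h_i(x)\|^2\le\zeta^2$;

(b) $\max_i\|\nabla^2h_i(x)\|\le\zeta$.

**Assumption 4 (PL).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for every $x$.

Oko et al. use 3-(b) for their second-order result. Our guarantees for SILVER need only 3-(a).

**Definition 1.** A point $x^*$ is *attracting* for an algorithm if $\mathbb P(x^t\to x^*)\to1$ as $x^0\to x^*$.

An attracting point captures the iterates with positive probability from any random initialization of full support.

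## 3. SILVER AT A STRICT SADDLE

### 3.1. Algorithm Description

**Algorithm 1** (SILVER, Option I of Oko et al., with variable radii). Set $y_i^0=\nabla f_i(x^0)$. For $t=1,2,\dots$:

1. Set $x^t=x^{t-1}-\frac\eta n\sum_iy_i^{t-1}+\xi^t$, with $\xi^t$ uniform in the ball of radius $r_t$.
2. Draw a uniformly random $b$-subset $I^t$ of $[n]$.
3. Set $y_i^t=\nabla f_i(x^t)$ for $i\in I^t$. For the other $i$, set $y_i^t=y_i^{t-1}+\frac1b\sum_{j\in I^t}(\nabla f_j(x^t)-\nabla f_j(x^{t-1}))$.

Write $D^t=x^t-x^{t-1}$, $e_i^t=y_i^t-\nabla f_i(x^t)$ and $\bar e^t=\frac1n\sum_ie_i^t$. The errors obey
$$e_i^t=\mathbb 1[i\notin I^t]\,(e_i^{t-1}+\bar u^t-u_i^t),\qquad \bar u^t=\frac1b\sum_{j\in I^t}u_j^t,\tag{1}$$
with inputs $u_i^t=\nabla h_i(x^t)-\nabla h_i(x^{t-1})$. The inputs sum to zero over $i$ and are determined before $I^t$ is drawn.

Our counterexample has two components with opposite curvature deviations. While neither is sampled, their errors cancel and the iterate leaves the maximum. Sampling only one of them exposes the error of the other, which pushes the iterate back. If both are sampled just as it reaches the maximum, all progress is erased. This event is rare, but its probability does not depend on the distance to the maximum.

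### 3.2. Convergence Guarantees

**Attraction at Every Step Size**

**Theorem 1.** *Let $2\le b\le n/2$ and $\eta,\zeta>0$. There are $\gamma\in(0,\zeta]$ and $\theta\in(0,1)$, with*
$$\log\frac1\theta\le C\Big(\frac{b}{\eta\zeta\sqrt n}+\frac nb\log^2n\Big),$$
*such that the following holds. For every $B>0$ there is a one-dimensional finite sum satisfying Assumptions 1, 2 and 3-(a), with $L=\gamma$ and $f(x)=-\gamma x^2/2$ on $[-B,B]$, on which, for all deterministic radii,*
$$\mathbb P\big(|x^t|<B\ \ \forall t,\ \text{ and }x^t\to0\big)\ \ge\ 1-\frac{|x^0|^\theta+\sum_tr_t^\theta}{\theta B^\theta}.\tag{2}$$
*In particular, the maximum is attracting when $r_t\equiv0$. It remains so after sufficiently small changes of $\eta$ and sufficiently small $C^2$ changes of the $f_i$.*

Replacing $\zeta$ by $\zeta/\sqrt n$ gives an instance satisfying 3-(b). The instance depends on $\eta$, but its curvature does not degenerate: $\gamma>\zeta/(10\sqrt n)$ for all small $\eta$.

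**Remark 1.** Suppose that a deterministic sequence of radii gives linear convergence in expectation on a one-dimensional strongly convex quadratic. Since $\operatorname{Var}(x^t)\ge r_t^2/3$, the radii decay geometrically, so $\sum_tr_t^\theta<\infty$. For any $x^0$, taking $B$ large in (2) makes the same algorithm converge to a local maximum with probability as close to one as desired.

**Second-order Optimality with Any Minibatch**

Fix a large absolute constant $C_0$ and then a small one $c_0$. Given $\delta\in(0,L]$ and a logarithmic parameter $\iota$, put
$$\mathcal T=\Big\lceil\frac{5\iota}{\eta\delta}\Big\rceil,\quad \Lambda=\min\{d,\iota\},\quad q=C_0(\log\mathcal T+\log^2n),\quad R_*=\frac{c_0\delta}{\rho\Lambda q}.$$
Our step-size condition is
$$\eta\le\min\Big\{\frac1{2L},\ \frac{c_0b}{\zeta\sqrt n\,\Lambda q}\Big\}.\tag{3}$$

**Theorem 2.** *Suppose Assumptions 1, 2 and 3-(a) hold, and let $1\le b\le n$ and $r_t\equiv r>0$. Put*
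$$\iota=C_0\log\Big(2+\frac{d\delta}{\rho r}+\frac1{\eta\delta}\Big),\qquad Q=\frac1{\varepsilon^2}+\Big(\frac{\eta\mathcal T}{R_*}\Big)^2.$$
*If (3) holds, $r^2\le\eta^2/(400Q\mathcal T)$ and $T\ge200Q\Delta/\eta$, then a uniformly chosen point among $x^0,\dots,x^{T-1}$ is an $(\varepsilon,\delta)$-SOSP with probability at least $3/4$.*

With $r$ inverse polynomial in the parameters and the largest permitted step, the gradient complexity is
$$\tilde O\Big(n+(Lb+\zeta\sqrt n)\,\Delta\Big(\frac1{\varepsilon^2}+\frac{\rho^2}{\delta^4}\Big)\Big).$$

The term $\zeta^2/\delta^2$ of Oko et al. comes from comparing two runs that differ by one abrupt kick, which creates a large estimator error. We instead apply a small constant push. A change of variables turns this push into an initial displacement that carries no estimator error.

**The Escape Threshold**

**Corollary 1.** *Fix $2\le b\le n/2$ and $a,\zeta>0$. Let $r_t\equiv r\to0$, with*
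$$\eta=\frac{a\,b}{\zeta\sqrt n\,\log\log(1/r)}.$$

*(i) If $a\le c/d$, then for fixed $d,L,\rho,\Delta,\varepsilon,\delta$, on every problem satisfying Assumptions 1, 2 and 3-(a), SILVER visits an $(\varepsilon,\delta)$-SOSP within $O(\log^3(1/r))$ steps with probability at least $3/4$.*

*(ii) If $a\ge C$, there are such problems, with $d=1$ and $L,\rho,\Delta$ bounded independently of $r$, on which, with probability $1-o(1)$, all of the first $\exp(\sqrt{\log(1/r)})$ iterates satisfy $f''(x^t)<-\zeta/(10\sqrt n)$.*

**Escape with Exact Exponential Convergence**

Remark 1 concerns radii fixed in advance. To choose them by feedback, divide time into phases $j=0,1,\dots$ of $\mathcal T$ steps. Use radius $\varrho_j$ in phase $j$, where $\varrho_0>0$ and
$$\varrho_{j+1}^2=\frac{\varrho_j^2}4+\frac{S_j}{100\mathcal T},\qquad S_j=\sum_{t\in\text{phase }j}\|D^t\|^2.\tag{4}$$

**Theorem 3.** *Suppose Assumptions 1, 2 and 3-(a) hold. Let $1\le b\le n$ and $\iota=C\log(2d/(\eta\delta))$, with $C$ sufficiently large. Use (3) and (4), and put $\Delta'=\Delta+4\mathcal T\varrho_0^2/\eta$. From every initial point:*

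*(i) $\sum_{t\ge0}\mathbb E\|\nabla f(x^t)\|^2\le2\Delta'/\eta$.*

*(ii) Almost surely, $x^t$ does not converge to a point at which $\lambda_{\min}(\nabla^2f)<-\delta$.*

*(iii) Under Assumption 4, $\mathbb Ef(x^t)-f^*\le\Delta'\exp(-ct\min\{\eta\mu,\ b/n,\ 1/\mathcal T\})$ for all $t$.*

Neither $\mu$ nor a target accuracy $\varepsilon$ is an input to this method.

## 4. APPLICATION TO METHODS WITH FULL GRADIENTS

An epoch of SARAH (Nguyen et al., 2017) or SVRG (Johnson and Zhang, 2013) starts with $g^0=\nabla f(x^0)$ and takes $K$ steps $x^{t+1}=x^t-\eta g^t$. The next epoch starts from $x^K$. Writing $f_I$ for the minibatch average, the two estimators are, respectively,
$$g^t=g^{t-1}+\nabla f_{I^t}(x^t)-\nabla f_{I^t}(x^{t-1}),\qquad g^t=g^0+\nabla f_{I^t}(x^t)-\nabla f_{I^t}(x^0).$$
PAGE (Li et al., 2021) uses the first update, but at each step replaces it by a full gradient with a fixed probability in $(0,1)$.

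**Theorem 4.** *Let $1\le b\le n/4$, and consider problems satisfying Assumptions 1, 2 and 3-(b).*

*(i) If $K\ge11$ and $\eta\zeta K\ge123$, there is such a problem with $d=2$ and $L\le\zeta$ that has a strict saddle attracting for both SARAH and SVRG. For PAGE such a problem exists for every $\eta,\zeta>0$. The attraction persists under small changes, as in Theorem 1.*

*(ii) If $\eta\le1/(2L)$ and $\eta\zeta K\le1/2$, no strict saddle is attracting for SARAH or SVRG.*

The optimal first-order tuning of SARAH has $Kb\asymp n$, $b\le\sqrt n$ and $\eta\asymp\sqrt{b/K}/L$. Then $\eta LK\asymp\sqrt n$, so (i) applies when $\zeta\asymp L$ and $n$ is large. In range (ii), the usual first-order guarantee costs order $n\zeta\Delta/\varepsilon^2$, and the $\sqrt n$ saving is lost.

## 5. CONCLUSION

Sampling error can make a strict saddle attracting, even though that error vanishes at convergence. Escape requires no dependence of the minibatch on the curvature beyond logarithms. It does require the step size to shrink doubly logarithmically with a constant perturbation radius.

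These traps are an obstruction to guarantees. At small step sizes they act on extremely small scales, and we do not claim that they are common in practice. Theorem 1 does not cover $b=1$ or $b>n/2$. Corollary 1 is sharp in fixed dimension, and we do not know whether the factor $\Lambda$ in (3) can be removed.

# Appendix

Appendix A reviews earlier work, and Appendix B collects general lemmas. Appendix C proves the results on SILVER, and Appendix D proves Theorem 4.

## A. ADDITIONAL LITERATURE REVIEW

**Avoidance and Attraction.** Lee et al. (2016) prove that gradient descent avoids strict saddles from almost every initial point. Pemantle (1990) treats stochastic approximation with persistently exciting noise. Qiu et al. (2026) go beyond that excitation condition, and point out that it is incompatible with variance reduction.

The closest counterexample to ours is that of Ziyin et al. (2022), in which SGD converges to a local maximum. Their mechanism needs all component gradients to vanish at the maximum. It also needs a step size that is large relative to the mean curvature divided by its variance. Our examples need neither condition. We know of no earlier attracting strict saddle for a variance-reduced method.

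**Complexity of Finding SOSPs.** Besides the methods in Table 1, there are methods that search explicitly for negative curvature. Zhou (2026) obtains near-optimal bounds by combining such a search with a recursive estimator and occasional full gradients. Our subject is the behavior of the SILVER iteration itself, and we make no optimality claim for the dependence on $\delta$ in Theorem 2.

**Techniques.** Coupling two runs is due to Jin et al. (2017). A coupling that alters the noise at every step appears in Jin et al. (2021). The bound on $A(I-A)^k$ used below is a case of Lemma 2 of Oko et al., who credit Murata and Suzuki. Invariant cones are standard in hyperbolic dynamics, as are fractional moments for iterated random maps (see Diaconis and Freedman, 1999).

## B. TOOLS

### B.1. Iterated Random Maps

**Lemma 1.** *Let $Z_{k+1}=\Phi_k(Z_k)$, where the $\Phi_k$ are i.i.d. from a finite family of $C^1$ maps with a common fixed point $Z^*$. Let $\Phi'$ be the derivative at $Z^*$. If $\mathbb E\|\Phi'\|^\theta<1$ for some $\theta>0$, then $\mathbb P(Z_k\to Z^*)\to1$ as $Z_0\to Z^*$. This hypothesis is open in the derivatives, and it holds if $\mathbb P(\Phi'=0)>0$.*

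*Proof.* Take $Z^*=0$. Choose $\epsilon>0$ with $\lambda=\mathbb E(\|\Phi'\|+\epsilon)^\theta<1$, and a ball on which $\|\Phi(Z)\|\le(\|\Phi'\|+\epsilon)\|Z\|$ for every map. The expected sum of $\|Z_k\|^\theta$, up to and including the exit time from this ball, is at most $\|Z_0\|^\theta/(1-\lambda)$. Hence the exit probability tends to zero with $Z_0$, and $Z_k\to0$ almost surely if there is no exit. Openness follows from continuity. Finally, $\mathbb E\|\Phi'\|^\theta\to\mathbb P(\Phi'\ne0)$ as $\theta\to0$. ∎

### B.2. Descent

The next lemma is a weighted form of the first-order analysis of Oko et al. We prove it because our radii may depend on the past.

**Lemma 2.** *Suppose Assumptions 1 and 3-(a) and condition (3) hold. Then, with all sums over $1\le t\le T$,*
$$\frac\eta2\sum\mathbb E\|\nabla f(x^{t-1})\|^2+\frac1{8\eta}\sum\mathbb E\|D^t\|^2\le\Delta+\frac1\eta\sum\mathbb Er_t^2.\tag{5}$$
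*If Assumption 4 also holds and $1\le\omega\le1+\min\{\eta\mu,1/(4m)\}$, then*
$$\omega^T(\mathbb Ef(x^T)-f^*)+\frac1{8\eta}\sum\omega^t\mathbb E\|D^t\|^2\le\Delta+\frac1\eta\sum\omega^t\mathbb Er_t^2.\tag{6}$$

*Proof.* Put $V_t^2=\mathbb E\frac1n\sum_i\|e_i^t\|^2$ and $\sigma_t^2=\mathbb E\frac1n\sum_i\|u_i^t\|^2\le\zeta^2\mathbb E\|D^t\|^2$. Minkowski's inequality in (1) gives $V_t\le\sqrt{1-1/m}\,V_{t-1}+2\sigma_t$. For $1\le\omega\le1+1/(4m)$, Young's convolution inequality then gives $\sum\omega^tV_t^2\le Cm^2\sum\omega^t\sigma_t^2$.

Averaging (1) over $i$ yields
$$\bar e^t=\Big(1-\frac1m\Big)\bar e^{t-1}+\frac1b\sum_{i\in I^t}\Big(u_i^t-\frac{e_i^{t-1}-\bar e^{t-1}}m\Big).$$
The last term is conditionally centered and has second moment at most $\frac2b(\sigma_t^2+V_{t-1}^2/m^2)$. Therefore
$$\sum\omega^t\mathbb E\|\bar e^t\|^2\le\frac{Cn\zeta^2}{b^2}\sum\omega^t\mathbb E\|D^t\|^2.$$

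Smoothness, the identity $D^t+\eta\nabla f(x^{t-1})=\xi^t-\eta\bar e^{t-1}$, and $\eta L\le1/2$ give
$$f(x^t)\le f(x^{t-1})-\frac\eta2\|\nabla f(x^{t-1})\|^2-\frac{\|D^t\|^2}{4\eta}+\eta\|\bar e^{t-1}\|^2+\frac{r_t^2}\eta.\tag{7}$$
Summing (7) and absorbing the errors by (3) proves (5). For (6), apply the PL inequality, multiply by $\omega^t$, and use $\omega(1-\eta\mu)\le1$. ∎

### B.3. Concentration of the Table Error

We use three standard facts about vectors in Euclidean space.

- A sum sampled without replacement is dominated, for convex test functions, by the corresponding sum with replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors).
- For bounded centered $X$, fixed $S$ and $\lambda>0$,
$$\mathbb E\cosh(\lambda\|S+X\|)\le\cosh(\lambda\|S\|)\;\mathbb E\big[e^{\lambda\|X\|}-\lambda\|X\|\big]$$
(Pinelis, 1994, proof of Theorem 3.2).
- For independent uniform signs $\epsilon_l$ and $p\ge2$, $\|\sum_l\epsilon_la_l\|_{L^p}\le(p\sum_l\|a_l\|^2)^{1/2}$ (Kahane–Khintchine).

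**Lemma 3.** *Let (1) run for at most $\mathcal T$ steps from $e^0=0$, with inputs that sum to zero over $i$ and are determined before the current minibatch. Put $\sigma_s^2=\frac1n\sum_i\|u_i^s\|^2$, and let $q\ge\max\{1,\log^2n,\log(4\mathcal T^2)\}$. Each conclusion below holds for all $t$ simultaneously, with probability at least $1-e^{-q}$.*

*(a) If always $\sigma_s\le\sigma$, then $\|\bar e^t\|\le Cq\sqrt n\,\sigma/b$.*

*(b) If always $\sum_s\max_i\|u_i^s\|^2\le M^2$, then $\|\bar e^t\|\le CqM$.*

*Proof.* Let $U_s^t$ be the set of indices in none of $I^s,\dots,I^t$, and put $k=t-s+1$. Unrolling (1),
$$\bar e^t=\frac1n\sum_i\ \sum_{s:\,i\in U_s^t}\bar u^s\ -\ \frac1n\sum_s\sum_{i\in U_s^t}u_i^s.\tag{8}$$
We establish three bounds for each pair $s\le t$.

*Size of $U_s^t$.* If $k\ge2m\log n$, then
$$\mathbb P(|U_s^t|\ge j)\le(ne^{-k/m})^j\le e^{-jk/(2m)}.$$
So $|U_s^t|<4qm/k$ except with probability $e^{-2q}$. In particular, $U_s^t$ is then empty for $k\ge4qm$.

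*Sum over $U_s^t$.* Given $u^s$ and $|U_s^t|=j$, the set $U=U_s^t$ is a uniform $j$-subset. Since the inputs sum to zero, we may pass to the complement and assume $j\le n/2$. Draw a uniform $j$-subset $U'$ disjoint from $U$. Then
$$\mathbb E\Big[\sum_{U}u_i^s-\sum_{U'}u_i^s\ \Big|\ U\Big]=\frac n{n-j}\sum_Uu_i^s.$$
Match $U$ to $U'$ at random. Given the unordered pairs, their orientations are independent uniform signs. Jensen and Kahane–Khintchine bound the $L^{2q}$ norm of $\sum_Uu_i^s$ by $2\sqrt{qn}\,\sigma_s$. So this sum has norm at most $2e\sqrt{qn}\,\sigma_s$, except with probability $e^{-2q}$.

*Sum of minibatch means.* Suppose that always $\sum_{l=s}^t\sigma_l^2\le V$ and $\|u_i^l\|\le M'$. By the first two facts, for $0<\lambda\le b/M'$, the process
$$\cosh\Big(\lambda\Big\|\sum_{l=s}^{t'}\bar u^l\Big\|\Big)\exp\Big(-\frac{\lambda^2}b\sum_{l=s}^{t'}\sigma_l^2\Big)$$
is a supermartingale in $t'$. Taking $\lambda=\min\{b/M',\sqrt{qb/V}\}$ gives
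$$\Big\|\sum_{l=s}^t\bar u^l\Big\|\le3\sqrt{qV/b}+3qM'/b$$
except with probability $2e^{-2q}$. We need this only for $k<4qm$. In (a), take $V=4qm\sigma^2$ and $M'=\sqrt n\sigma$. In (b), take $V=M^2$ and $M'=M$.

All these bounds hold together except with probability $4\mathcal T^2e^{-2q}\le e^{-q}$. The first term of (8) is an average of sums of minibatch means over windows shorter than $4qm$, so it satisfies the claimed estimates.

For the second term, use the subset bound when $k<2m\log n$. Otherwise use $\|\sum_Uu_i^s\|\le\sqrt{n|U|}\,\sigma_s$. The term is then at most $Cn^{-1/2}\sum_ka_k\sigma_{t-k+1}$, where
$$a_k=\begin{cases}\sqrt q,&k<2m\log n,\\ \sqrt{qm/k},&2m\log n\le k<4qm,\\0,&k\ge4qm.\end{cases}$$
Here $\sum a_k\le6qm$, which proves (a). Also $\sum a_k^2\le6q^{3/2}m$, which proves (b) by Cauchy–Schwarz. ∎

## C. MISSING PROOFS FOR SILVER

### C.1. Attraction (Proof of Theorem 1)

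**The instance.** Put
$$F=\lceil2m\log n\rceil,\qquad \tau=\max\Big\{F+1,\ \Big\lceil\frac{6\sqrt n}{\eta\zeta}\Big\rceil\Big\},$$
and define $\gamma$ by $(1+\eta\gamma)^\tau=2$. Then $(\log2)/\tau\le\eta\gamma\le1/\tau$. This gives $\gamma\le\zeta/(6\sqrt n)$, and $\gamma>\zeta/(10\sqrt n)$ for small $\eta$. Let
$$\varphi(x)=-\frac{x^2}2+\frac{(|x|-1)_+^3-(|x|-2)_+^3}3 .$$
This function is bounded below, $|\varphi''|\le1$, and $\varphi''$ is 2-Lipschitz. Set $f(x)=\gamma B^2\varphi(x/B)$ and
$$f_1=f+\tfrac A2x^2,\qquad f_2=f-\tfrac A2x^2,\qquad f_i=f\quad(i\ge3).$$
We will choose $0<A\le4n\gamma$. Then $2A^2/n\le32n\gamma^2\le\zeta^2$, so Assumption 3-(a) holds.

Until it leaves $[-B,B]$, the run agrees with the run for the exact quadratic $f=-\gamma x^2/2$. It therefore suffices to prove (2) for that quadratic. Without noise, each step is then linear in the state $Z=(x,e_1,\dots,e_n)$. In (1) we have $u_1^t=AD^t=-u_2^t$, and the other inputs vanish.

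**Minibatches that annihilate every state.** Call the indices $i\ge3$ *ordinary*, and call a minibatch ordinary if all its indices are. Note that $\bar u^t=0$ if $I^t$ contains neither or both of $1,2$. Consider the following three stages, without noise.

*Stage 0.* Take $F$ ordinary minibatches that cover all ordinary indices, then one containing both $1$ and $2$. All errors are now zero. Call the current point $x_\circ$.

*Stage 1.* Take $\tau-1$ ordinary minibatches, then one containing $1$ but not $2$. Before the last minibatch,
$$e_2=-e_1=A(x-x_\circ),\qquad \bar e=0.$$
So all $\tau$ moves are exact gradient steps, and they end at $2x_\circ$. The last move is $D=2x_\circ\eta\gamma/(1+\eta\gamma)$. After the last minibatch, $e_1=0$ and $e_2=Ax_\circ+AD/b$. Each of the $n_0=n-b-1$ unsampled ordinary indices has error $AD/b$.

*Stage 2.* Take $\tau-1$ ordinary minibatches, then one containing both $1$ and $2$. Require that, after $j$ of these minibatches, exactly $n_j$ of those $n_0$ indices remain unsampled. The sequence $(n_j)$ is fixed below and has $n_j=0$ for $j\ge F$. Ordinary minibatches preserve $e_1+e_2$, so after $j<\tau$ of them
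$$\bar e=\frac An\Big(x_\circ+(1+n_j)\frac Db\Big).$$
Since $\eta\sum_{j<\tau}(1+\eta\gamma)^j=1/\gamma$, the final point is
$$4x_\circ-\frac{\eta A}n\sum_{j=0}^{\tau-1}(1+\eta\gamma)^{\tau-1-j}\Big(x_\circ+(1+n_j)\frac Db\Big)=\Big(4-\frac{A(1+\chi)}{n\gamma}\Big)x_\circ,$$
where $\chi\ge0$ depends on neither $A$ nor $x_\circ$.

Choose $A=4n\gamma/(1+\chi)$. The final point is then zero. The ordinary errors have already been cleared, and the last minibatch clears $e_1$ and $e_2$. Thus these $\ell=F+1+2\tau\le3\tau$ steps send every state to zero.

**Their probability.** A minibatch is ordinary with probability $(1-\frac bn)(1-\frac b{n-1})\ge e^{-5/m}$. Each of the three other prescribed types has probability at least $n^{-2}$. Conditioned on being ordinary, $F$ minibatches cover all ordinary indices with probability at least $1-ne^{-F/m}\ge1/2$.

There are at most $n^F$ sequences $(n_1,\dots,n_F)$, and by symmetry their law does not depend on the earlier minibatches. Fix a sequence ending in zero with conditional probability at least $n^{-F}/2$. The three stages then occur with probability
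$$\pi\ge\tfrac14\,n^{-F-6}e^{-15\tau/m}.$$

**A fractional moment.** Use the norm $\|Z\|=\max\{|x|,\eta\max_i|e_i|\}$. Since $\eta\gamma\le1$ and $\eta A\le4n$, one step satisfies
$$\|Z^t\|\le G(\|Z^{t-1}\|+r_t),\qquad G=17n.$$
Put $\theta=\pi/(2\log(2G^\ell))$. The definitions of $F$ and $\tau$ give the stated bound on $\log(1/\theta)$, and $\theta\le\pi/14$.

Divide time into blocks of $\ell$ steps, and let $\bar r_k$ be the largest radius in block $k$. Then $Z^{(k+1)\ell}=M_kZ^{k\ell}+W_k$, where $\|M_k\|\le G^\ell$ and $\|W_k\|\le2G^\ell\bar r_k$. The matrix $M_k$ is independent of $Z^{k\ell}$ and vanishes with probability at least $\pi$. By subadditivity of $z\mapsto z^\theta$,
$$\mathbb E\|Z^{(k+1)\ell}\|^\theta\le(1-\pi)e^{\pi/2}\,\mathbb E\|Z^{k\ell}\|^\theta+2\bar r_k^\theta\le e^{-\pi/2}\,\mathbb E\|Z^{k\ell}\|^\theta+2\bar r_k^\theta .$$
Inside block $k$ we have $|x^t|^\theta\le2(\|Z^{k\ell}\|^\theta+\bar r_k^\theta)$. Since $1-e^{-\pi/2}\ge\pi/3$, summing gives
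$$\mathbb E\sum_k\ \max_{k\ell\le t\le(k+1)\ell}|x^t|^\theta\le\frac{14}\pi\Big(|x^0|^\theta+\sum_tr_t^\theta\Big).$$
If the right side is finite, then $x^t\to0$ almost surely, and Markov's inequality gives (2). Otherwise (2) is vacuous.

**Persistence.** The maximum is nondegenerate, so after a small $C^2$ change there is a nearby maximum $x^*$. The state $(x^*,0,\dots,0)$ is fixed by every noiseless step. The derivatives of the block maps there depend continuously on $\eta$ and the $f_i''(x^*)$, so Lemma 1 applies. ∎

### C.2. Escape from an Arbitrary State

**Lemma 4.** *Suppose Assumptions 1, 2 and 3-(a) and condition (3) hold. Let $0<R\le R_*$, $r>0$ and*
$$\iota\ge C_0\log\Big(2+\frac{dR}r+\frac1{\eta\delta}\Big).$$
*Start SILVER, with radius $r$ and an arbitrary table, at a point $x^0$ with $\lambda_{\min}(\nabla^2f(x^0))\le-\delta$. Then*
$$\mathbb P\Big(\sum_{t=1}^{\mathcal T}\|D^t\|^2>\frac{R^2}{\mathcal T}\Big)\ge\frac25 .$$

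*Proof.* Let $H=\nabla^2f(x^0)$ have least eigenvalue $-\gamma$, with unit eigenvector $v$. Put $\mathcal T'=\lceil5\iota/(\eta\gamma)\rceil\le\mathcal T$, so that $\eta\gamma\mathcal T'\le6\iota$. Call a run *slow* if $\sum_{t\le\mathcal T'}\|D^t\|^2\le R^2/\mathcal T$. A slow run stays within distance $R$ of $x^0$ up to time $\mathcal T'$.

**The coupling.** Let $\tilde x^t$ be a second run from the same state, with the same minibatches and with noise $\xi^t-kv$, where $k=r/(10\mathcal T'\sqrt d)$. Translating the uniform law on the ball by $k$ changes it by at most $k\sqrt d/r$ in total variation. Hence the laws of the two runs up to time $\mathcal T'$ differ by at most $1/10$. It suffices to show that both are slow with probability at most $1/10$.

Write $w^t=x^t-\tilde x^t$, and write the difference of the two gradient estimators as $Hw^t+\phi^t$. Then $w^t=(I-\eta H)w^{t-1}-\eta\phi^{t-1}+kv$. The variable $z^t=w^t+\frac k{\eta\gamma}v$ satisfies
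$$z^t=(I-\eta H)z^{t-1}-\eta\phi^{t-1},\qquad z^0=\frac k{\eta\gamma}v,\qquad\phi^0=0.\tag{9}$$

At most $d$ eigenvalues lie in $[-\gamma,-\gamma/2]$. So there is an eigenvalue $-\gamma'$ in this interval such that all larger eigenvalues are at least $-\gamma'+\gamma/(2d)$. Let $\Pi$ be the spectral projection onto the eigenvalues at most $-\gamma'$, and put
$$\alpha_t=\|\Pi z^t\|,\qquad\beta_t=\|(I-\Pi)z^t\|.$$
We have $\beta_0=0$ and $\alpha_0\ge r/(60\iota\sqrt d)$. For large $C_0$, the hypothesis on $\iota$ gives $\iota\ge1+\log\mathcal T$. It also gives, when both runs are slow,
$$\alpha_t\le\alpha_0+2R<e^\iota\alpha_0\qquad(t\le\mathcal T').\tag{10}$$

**Consequences of a small forcing term.** Put $\kappa=1/(12\Lambda)$. Suppose that $t\le\mathcal T'$ and
$$\|\phi^s\|\le\kappa\gamma\alpha_s\qquad(s<t).\tag{11}$$
We claim that, for $1\le s\le t$,
$$\alpha_s\ge(1+\eta\gamma/4)\alpha_{s-1},\qquad\|w^s\|\le3\alpha_s,\qquad\|w^s-w^{s-1}\|\le4\eta\gamma\alpha_s.\tag{12}$$
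By (9),
$$\alpha_s\ge(1+\eta\gamma'-\kappa\eta\gamma)\alpha_{s-1},\qquad \beta_s\le\Big(1+\eta\gamma'-\frac{\eta\gamma}{2d}\Big)\beta_{s-1}+\kappa\eta\gamma\alpha_{s-1}.$$
The first inequality gives the growth in (12).

If $\Lambda=d$, the ratio $\beta_s/\alpha_s$ is at most $(1-\eta\gamma/(4d))\beta_{s-1}/\alpha_{s-1}+\kappa\eta\gamma$, so it stays below $4d\kappa<1$. If $\Lambda=\iota$, the ratio increases by at most $2\kappa\eta\gamma$ per step while it is at most one, and $2\kappa\eta\gamma\mathcal T'\le1$. In both cases $\beta_s\le\alpha_s$. Hence $\|z^s\|\le2\alpha_s$ and $\|w^s\|\le3\alpha_s$.

Let $H_+$ be the positive part of $H$. Since $H_+z^0=0$,
$$H_+z^s=-\sum_{j<s}\eta H_+(I-\eta H)^{s-1-j}\phi^j .$$
The bound $\|\eta H_+(I-\eta H)^l\|\le1/(l+1)$ shows that this has norm at most $(1+\log\mathcal T)\max_{j<s}\|\phi^j\|$. Each coordinate in an eigenbasis is also at most $\max_{j<s}\|\phi^j\|$, because $\sum_l\eta\lambda(1-\eta\lambda)^l\le1$ for $0\le\lambda\le L$. Thus $\|H_+z^s\|\le\Lambda\kappa\gamma\alpha_s\le\gamma\alpha_s$.

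The negative part of $H$ contributes at most $2\gamma\alpha_s$. Since $w^s-w^{s-1}=-\eta(Hz^{s-1}+\phi^{s-1})$, the last claim of (12) follows.

**The forcing term stays small.** Let $A_i^s=\int_0^1\nabla^2h_i(\tilde x^s+\lambda w^s)\,d\lambda$. The difference of the two error tables starts at zero and obeys (1) with inputs
$$A_i^s(w^s-w^{s-1})+(A_i^s-A_i^{s-1})w^{s-1}.$$
Each of the two terms sums to zero over $i$ and is determined before $I^s$. The first has root mean square at most $\zeta\|w^s-w^{s-1}\|$. The second has norm at most $\rho(\|D^s\|+\|\tilde D^s\|)\|w^{s-1}\|$ for every $i$, because $\nabla^2h_i$ is $2\rho$-Lipschitz.

Since (1) is linear, we may treat the terms separately. For each level $N=2^j\alpha_0$ with $0\le j\le\lceil2\iota\rceil$, apply Lemma 3 twice:

- Apply (a) to the first term, replaced by zero whenever its root mean square exceeds $4\zeta\eta\gamma N$.
- Apply (b) to the second term, replaced by zero from the first step at which the sum in (b) would exceed $(6\rho RN)^2$.

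Both truncations are determined before the current minibatch. All conclusions hold together except with probability $(4\iota+4)e^{-q}\le1/10$.

Suppose they hold and both runs are slow. Assume (11) at some $t<\mathcal T'$. By (10) and (12), there is a level $N\in[\alpha_t,2\alpha_t)$. By (12) and slowness, neither truncation at this level is active up to time $t$. The Hessian of $f$ differs from $H$ by at most $\rho R$ between $x^t$ and $\tilde x^t$. Therefore
$$\|\phi^t\|\le3\rho R\alpha_t+Cq\Big(\frac{\eta\zeta\sqrt n}b\gamma+\rho R\Big)\alpha_t\le\kappa\gamma\alpha_t,$$
by (3), $R\le R_*$, $\delta\le\gamma$ and the choice of $c_0$.

By induction, (12) holds up to time $\mathcal T'$. Then $\alpha_{\mathcal T'}\ge(1+\eta\gamma/4)^{\mathcal T'}\alpha_0\ge e^\iota\alpha_0$, contradicting (10). So both runs are slow with probability at most $1/10$. ∎

### C.3. Second-order Optimality (Proofs of Theorem 2 and Corollary 1)

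*Proof of Theorem 2.* Continue the run to time $T+\mathcal T$, and put $W=\eta\Delta+(T+\mathcal T)r^2$. By (5),
$$\sum_{t\le T+\mathcal T}\mathbb E\|D^t\|^2\le8W,\qquad\sum_{t<T}\mathbb P(\|\nabla f(x^t)\|>\varepsilon)\le\frac{2W}{\eta^2\varepsilon^2}.$$
Apply Lemma 4 with $R=R_*\le\delta/\rho$, conditionally on the state at time $t$. It gives
$$\mathbb P\big(\lambda_{\min}(\nabla^2f(x^t))<-\delta\big)\le\frac{5\mathcal T}{2R_*^2}\sum_{s=t+1}^{t+\mathcal T}\mathbb E\|D^s\|^2 .$$
Summed over $t<T$, the right side is at most $20\mathcal T^2W/R_*^2$. A uniformly chosen iterate therefore fails to be an SOSP with probability at most
$$\frac{20QW}{\eta^2T}\le\frac{20Q\Delta}{\eta T}+\frac{40Q\mathcal Tr^2}{\eta^2}\le\frac15 .\qquad∎$$

*Proof of Corollary 1.* Write $l=\log(1/r)$.

(i) As $r\to0$, we have $\iota=\Theta(l)$, $\Lambda=d$, $\mathcal T=\Theta(l\log l)$ and $q=(C_0+o(1))\log l$. So (3) holds if $a\le c_0/(2C_0d)$. Moreover $Q=O(l^2\log^2l)$. The condition on $r$ in Theorem 2 eventually holds, and $T=O(l^3)$ suffices.

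(ii) Use Theorem 1 with $B=1$ and $x^0=0$. The instance has $L,\rho,\Delta=O(\zeta)$ and, for small $r$, $\gamma>\zeta/(10\sqrt n)$. If $a$ is a large enough constant, then $\theta\ge l^{-1/3}$ for small $r$. The first $T=\lfloor e^{\sqrt l}\rfloor$ iterates are unchanged if all later radii are set to zero. By (2), one of them leaves $(-1,1)$ with probability at most
$$Tr^\theta/\theta\le l^{1/3}\exp(l^{1/2}-l^{2/3})\to0.\qquad∎$$

### C.4. The Feedback Radius (Proof of Theorem 3)

Unrolling (4) gives
$$\varrho_j^2=4^{-j}\varrho_0^2+\frac1{100\mathcal T}\sum_{l<j}4^{-(j-1-l)}S_l .$$
If $\omega\ge1$ and $\omega^{2\mathcal T}\le2$, summing the geometric series yields
$$\sum_{t\le T}\omega^tr_t^2\le4\mathcal T\varrho_0^2+\frac1{25}\sum_{t\le T}\omega^t\|D^t\|^2.$$
Substituting this into (5) with $\omega=1$ proves (i). Substituting it into (6) with $\omega=1+\frac14\min\{\eta\mu,b/n,1/\mathcal T\}$ proves (iii). The first substitution also gives $\mathbb E\sum_jS_j<\infty$, so $\varrho_j\to0$ almost surely.

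For (ii), call phase $j$ *eligible* if its initial point has $\lambda_{\min}(\nabla^2f)\le-\delta$ and $80\mathcal T\varrho_j\le R_*$. In an eligible phase, Lemma 4 applies with $r=\varrho_j$ and $R=80\mathcal T\varrho_j$. Indeed, $R/r=80\mathcal T$, so the stated $\iota$ meets its hypothesis for every value of $\varrho_j$.

With conditional probability at least $2/5$, we then have $S_j>6400\mathcal T\varrho_j^2$, and hence $\varrho_{j+1}\ge8\varrho_j$. Call this a success. In every phase, $\varrho_{j+1}\ge\varrho_j/2$.

Suppose $x^t$ converges to a point with $\lambda_{\min}(\nabla^2f)<-\delta$. Since $\varrho_j\to0$, all late phases are eligible. By the strong law for bounded martingale differences, the successes have lower density at least $2/5$, almost surely on this event. Therefore
$$\liminf_{j\to\infty}\frac{\log_2\varrho_j}j\ \ge\ 3\cdot\frac25-\frac35>0,$$
which contradicts $\varrho_j\to0$. The event has probability zero. ∎

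## D. MISSING PROOFS FOR METHODS WITH FULL GRADIENTS

*Proof of Theorem 4(i).* Let $J=\operatorname{diag}(1,-1)$ and
$$V_1=I,\qquad V_2=\begin{pmatrix}10&3\\3&1\end{pmatrix},\qquad V_3=\frac15\begin{pmatrix}13&12\\12&13\end{pmatrix}.$$
The range of $I-V_1J$ is spanned by $(0,1)$. The matrix $I-V_2J$ sends $(0,1)$ to $(3,2)$, and $I-V_3J$ sends $(3,2)$ to zero. Thus
$$(I-V_3J)(I-V_2J)(I-V_1J)=0.\tag{13}$$

All eigenvalues of the $V_k$ lie in $[1/11,11]$. The polynomial $\psi(a)=\frac1K\sum_{j<K}(1-a/K)^j$ satisfies $\psi(11)\le1/11$ and $\psi(-40)\ge11$ when $K\ge11$. Hence there are symmetric matrices $B_k$ with $\psi(B_k)=V_k$ and $\|B_k\|\le40$.

Put $H=J/(\eta K)$. Give three groups of $b$ components the matrices $H_k=B_k/(\eta K)$, for $k=1,2,3$. Give the remaining $n-3b\ge b$ components the common matrix that makes the mean equal to $H$. Every assigned matrix is within $123/(\eta K)\le\zeta$ of $H$. With $\varphi$ from Appendix C.1, and $H_{(i)}$ the matrix assigned to component $i$, let
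$$f(x)=\frac{x_1^2/2+\varphi(x_2)}{\eta K},\qquad f_i(x)=f(x)+\tfrac12x^\top(H_{(i)}-H)x.$$
The assumptions hold, and near the origin $f_i$ is the quadratic with Hessian $H_{(i)}$.

Suppose every minibatch in an epoch is group $k$. Near the origin, both SARAH and SVRG then have $g^t=(I-\eta H_k)^tHx^0$, so
$$x^K=x^0-\eta\sum_{t<K}g^t=(I-V_kJ)x^0.$$
By (13), a block of three epochs has zero derivative at the origin with positive probability. Lemma 1 gives attraction, and the inner iterates converge along with the epoch starts. Persistence follows from the same lemma, because the saddle is nondegenerate.

For PAGE, choose any $K\ge\max\{11,123/(\eta\zeta)\}$ and use the state $(x,g)$. A full gradient followed by these three epochs, each ending in a full gradient, has positive probability. This block sends every state near zero to zero, so Lemma 1 applies again. ∎

*Proof of Theorem 4(ii).* Within an epoch, Assumption 3-(b) gives, for both estimators,
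$$\|g^t-\nabla f(x^t)\|\le\zeta\sum_{s\le t}\|D^s\|.$$
Hence $\sum_{t<K}\|g^t-\nabla f(x^t)\|^2\le\zeta^2K^2\sum_{t\le K}\|D^t\|^2$. Inequality (7), with these errors and no noise, gives
$$f(x^K)\le f(x^0)-\Big(\frac1{4\eta}-\eta\zeta^2K^2\Big)\sum_{t\le K}\|D^t\|^2\le f(x^0)$$
for every sequence of minibatches. Every neighborhood of a strict saddle $x^*$ contains points with $f(x)<f(x^*)$. A run from such a point cannot converge to $x^*$, so $x^*$ is not attracting. ∎
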